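# The Causal-Cryptographic Connection: Indistinguishability, Identification, and Key Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model that follows the correct causal diagram and reproduces the observational distribution also reproduces every identifiable causal effect. In high dimensions such models are trained adversarially, and even ideal adversarial training certifies only that no efficient test separates their samples from the data. We determine when this weaker certificate is enough. First, identification by the do-calculus remains valid for efficient tests, under overlap, if and only if constant-round key agreement does not exist. The equivalence holds message by message: for one four-variable back-door diagram, failure is equivalent to the existence of public-key encryption. Second, for a binary treatment in an arbitrary diagram with latent confounders, we give a linear-time graphical criterion for the effect to survive. The criterion is sound unconditionally, and complete under the Diffie–Hellman assumption.

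## 1 Introduction

Modern generative models are judged by whether a bounded observer can tell their samples from real ones. This standard is much weaker than statistical closeness [1, 3]. It is nevertheless a natural goal for learning, since every efficient use of the samples then gives the same result as real data would [6]. We ask whether it is also adequate for causal inference.

Our starting point is the *neural causal model* (NCM) of Xia, Lee, Bengio, and Bareinboim [22]. An NCM has one network for each variable of a causal diagram and one independent noise source for each maximal bidirected clique. Their central idea is to treat identification as a search among these proxies: an effect is identified when all proxies that fit the data agree on it. Any one of them can then be intervened on in place of the true system.

One might hope that "fit the data" can be read as "fool every efficient test." However, an intervention is not a use of the samples. It feeds the model's mechanisms inputs that they did not receive during training.

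Existing guarantees leave this question open. Causal generative models are trained adversarially in [12, 15, 23], but their correctness theorems assume equal observational distributions. Tan, Blanchet, and Syrgkanis [19] prove consistency under Wasserstein closeness with Lipschitz mechanisms, and show that Wasserstein closeness alone does not suffice. Chen et al. [3] show that fooling efficient tests need not give Wasserstein closeness, which does not tell us whether any causal effect is wrong. Xia et al. [22] mention training error as future work and do not consider bounded observers.

We settle the question by reading an NCM as a protocol. Its confounded components are parties with private coins, and its observed variables are the transcript. An unbounded observer sees the parties' coins as independent given the transcript, and identification rests on this independence. Key agreement is exactly what can defeat it for a bounded observer. Our contributions are the following.

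1. [Sec. 2] We formalize identification against efficient tests and show that it can fail for back-door adjustment in a randomized trial (Example 1).
2. [Sec. 3] We prove that identification arguments of depth $r$ survive if and only if $r$-message key agreement does not exist (Thm. 1).
3. [Sec. 4] For a binary treatment with overlap, we characterize the diagrams in which the effect survives (Thm. 2, Alg. 1).

The closest technical work is the dichotomy of Haitner, Nissim, Omri, Shaltiel, and Silbak [7]: a two-party protocol with one-bit outputs either looks uncorrelated or yields key agreement. Our Lemma 2 is a non-uniform version of their theorem that preserves the number of messages, and its idea is theirs. Ball et al. [2] characterize key agreement through Kolmogorov complexity. Janzing and Schölkopf [10] note that encryption can hide a dependence from efficient tests. Using the propensity score as a test, as in one case of Thm. 2, is an idea found in Kim et al. [11].

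### 1.1 Preliminaries

A causal diagram $G$ is an acyclic graph on variables $V$ with directed and bidirected edges. The endpoints of a bidirected edge are *siblings*. The connected components of the bidirected part are *C-components*. We write $G[S]$ for an induced subgraph and $\mathrm{An}(S)$ for the ancestors of $S$, including $S$. Treatments are binary. For a query $P(Y\mid do(x))$, we let $D$ denote the ancestors of $Y$ in $G[V\setminus X]$.

The diagram is fixed. All other objects are sequences indexed by a size parameter $n$, which ranges over an infinite set $I\subseteq\mathbb N$. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(n)$. We write $P\approx P'$ if every efficient test has distinguishing advantage $o(1)$. We write $P\equiv_c P'$ if every such advantage is negligible, that is, $o(n^{-j})$ for all $j$.

**Definition 1 (Key Agreement).** In an *$r$-message protocol*, two efficient parties with independent private coins exchange at most $r$ messages on a fixed schedule, forming a transcript $\Pi$. Each then outputs a bit. The protocol is a *key agreement* if the outputs $K_A,K_B$ differ with negligible probability and $(\Pi,K_B)\equiv_c(\Pi,U)$ for an independent fair bit $U$. It is *non-interactive* if each party sends one message without seeing the other's. ∎

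"Key agreement exists" means that it exists for some infinite $I$. When we assume non-interactive key agreement, we take $I=\mathbb N$. Two-message key agreement is equivalent to public-key encryption of a bit. One-message key agreement is impossible, since an eavesdropper can run the receiver's program.

## 2 Efficient Neural Causal Models and Hidden Confounding

We add a size bound to the construction of [22, Def. 7].

**Definition 2 (Efficient NCM).** An *efficient NCM* for $G$ has one independent uniform noise string for each maximal bidirected clique, singletons included. Each variable is a string computed by a polynomial-size circuit from its parents and the noise of the cliques containing it. ∎

Polynomial-size threshold networks give the same class. A mechanism may ignore some of its inputs, so noise strings can be cut into private blocks and blocks shared by two siblings. We write $M^*$ for the true model and $\widehat M$ for a proxy, with distributions $P^*$ and $\widehat P$.

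**Definition 3 (Computational Identification).** The effect $P(Y\mid do(x))$ is *computationally identifiable* at an efficient NCM $M^*$ if every efficient NCM $\widehat M$ with the same diagram and domains satisfies
$$\widehat P(V)\approx P^*(V)\quad\Longrightarrow\quad \widehat P(Y\mid do(x))\approx P^*(Y\mid do(x)).\qquad ∎$$

For binary $Y$, this says that the max-min gap of [22] vanishes among proxies that pass all efficient tests. Some quantitative positivity is needed even when tests are unbounded, and we use two versions.

**Definition 4 (Overlap and Positivity).** A treatment has *overlap* if, for a constant $\delta>0$, its mechanism outputs each value with probability at least $\delta$ over a private noise block, whatever its other inputs. *Reference laws* are efficiently samplable distributions $\rho_i$, one per variable, that are uniform on treatments. A model is *positive* if, for some reference laws and constant $\Lambda$,
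$$\Lambda^{-1}\prod_i\rho_i(v_i)\le P(v)\le\Lambda\prod_i\rho_i(v_i).\qquad ∎$$

Neither condition is enough.

**Example 1.** Consider the diagram
$$Z_1\to X\to Y\leftarrow Z_2,\qquad Z_1\leftrightarrow Y,\qquad Z_2\leftrightarrow X.$$
Here $Z=(Z_1,Z_2)$ is a back-door set. Let $Z_1,Z_2$ be the messages of a non-interactive key agreement whose parties use the two confounders as coins. Diffie–Hellman with a hard-core bit is one instance [4]. The mechanism of $X$ reads $Z_1$ and the coins behind $Z_2$, so it can compute $K_B$. Likewise, $Y$ can compute $K_A$.

Let $N_1,N_2$ be private Bernoulli$(\delta)$ bits, with $\delta\in(0,1/2)$ dyadic, and define
$$M^*:\ X=\text{a fair coin},\quad Y=X\oplus N_1\oplus N_2;\qquad\quad \widehat M:\ X=K_B\oplus N_1,\quad Y=K_A\oplus N_2. \tag{1}$$
If both keys are replaced by one fair bit independent of $Z$, the two laws of $(Z,X,Y)$ coincide. Hence $\widehat P(V)\equiv_c P^*(V)$. Both models are positive and have overlap. Yet the average treatment effect is $(1-2\delta)^2$ in $M^*$ and zero in $\widehat M$. ∎

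The truth in this example is a randomized trial with two irrelevant covariates. The proxy uses those covariates to build a confounder that the diagram forbids. By a hybrid argument, no efficient test notices, even with polynomially many samples and the weights of both models.

## 3 The Computational Identification Problem

We now show that key agreement is the only way for an identification argument to fail. To do so, we express such arguments through experiments that a proxy can run.

Fix reference laws and a topological order $V_1,\dots,V_d$. For $S\subseteq V$, let $P_S$ be the law of $V$ when the variables in $S$ follow their mechanisms and the others are drawn independently from their reference laws. Then $P_V=P$ and $P_D(Y\mid x)=P(Y\mid do(x))$.

For $V_i\in S$, let $C_S(i)$ be the C-component of $V_i$ in $G[S\cap V_{\le i}]$. Its *depth* is the number of maximal runs in $V_1,\dots,V_{i-1}$ that lie entirely inside it or entirely outside it.

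**Definition 5 (Derivability).** The *$r$-derivable* sets at $M^*$ form the smallest family that contains $V$ and is closed under two rules.

* **(D1)** If $S$ is $r$-derivable and $T\subseteq S$ is closed under parents in $G[S]$, then $T$ is $r$-derivable.
* **(D2)** $T$ is $r$-derivable if, for each $V_i\in T$, there is an $r$-derivable $S\ni V_i$ such that $C_S(i)=C_T(i)$, this component has depth at most $r$, and $P^*_T(v_{<i})\le\Lambda P^*_S(v_{<i})$ for a constant $\Lambda$.

An effect is $r$-derivable if $D$ is, for some order and reference laws. ∎

These are the steps of the Tian–Pearl procedure [20], with bounded importance weights. They place no condition on the proxy.

Let $G_r$ be the diagram with all forward edges on the sequence $Z_1,\dots,Z_r,X,Y$ and two bidirected cliques:
$$\{X\}\cup\{Z_i: r-i\text{ even}\},\qquad \{Y\}\cup\{Z_i: r-i\text{ odd}\}.$$
The set $Z$ satisfies the back-door criterion. Indeed, a back-door path that is open given $Z$ would consist entirely of bidirected edges, and there is no such path.

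**Lemma 1 (Scope of Derivability).**

* (a) If $M^*$ is positive, every effect identifiable from $G$ is $d$-derivable.
* (b) If $G$ has no bidirected edges and all treatments have overlap, the effect is $1$-derivable.
* (c) In $G_r$, if $X$ has overlap, the effect of $X$ on $Y$ is $r$-derivable. ∎

**Theorem 1 (Causal-Cryptographic Equivalence).** For every $r\ge1$, the following are equivalent.

1. There is no $r$-message key agreement.
2. For every diagram and every efficient $M^*$, every $r$-derivable effect is computationally identifiable.
3. In $G_r$, the effect of $X$ on a binary $Y$ is computationally identifiable at every efficient $M^*$ in which $X$ has overlap.

If (1) fails, then (3) fails with $\widehat P(V)\equiv_cP^*(V)$ and an error in the average treatment effect arbitrarily close to $1$. ∎

Thus any efficient proxy that passes all efficient tests and gets such an effect wrong can be turned into a secure key agreement. For $r=2$, public-key encryption exists exactly when back-door adjustment fails computationally in the four-variable diagram $G_2$.

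The implication from (1) to (2) does not go through statistical closeness. Pseudorandom generators are not known to imply key agreement, and with them $\widehat P$ and $P^*$ can be almost mutually singular.

**Corollary 1 (Do-Calculus).** If no constant-round key agreement exists, every effect identifiable by the do-calculus is computationally identifiable at every positive efficient $M^*$. If non-interactive key agreement exists, this conclusion is false. ∎

**Corollary 2 (Markovian Identification).** Unconditionally, in a diagram without bidirected edges, every effect of treatments with overlap is computationally identifiable. ∎

## 4 The Graphical Characterization Problem

Key agreement is widely believed to exist, so we next ask which diagrams leave room for it. In this section $G$ is arbitrary, $X$ is one binary treatment, and $Y$ is one other variable.

A path is *semi-directed* if each of its edges is bidirected or points forward. We write $u\rightsquigarrow_S v$ if there is such a path from $u$ to $v$ inside $S$, possibly of length zero.

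**Definition 6 (Cryptographic Hedge).** A vertex $c\in D$ is the root of a *cryptographic hedge* if all three conditions below hold.

* **(H1)** $m\rightsquigarrow_D c$ for some child $m$ of $X$.
* **(H2)** $X\rightsquigarrow_{\mathrm{An}(X)}b\leftrightarrow a\rightsquigarrow_D c$ for some vertices $a,b$.
* **(H3)** $c$ belongs to $\mathrm{An}(X)$ or has a sibling there. ∎

Conditions (H2) and (H3) provide the two directions of a key exchange between $X$ and $c$. Condition (H1) lets the treatment control whether the key is revealed.

**Theorem 2 (Soundness and Completeness).**

* (a) If there is no cryptographic hedge, then $P(Y\mid do(x))$ is computationally identifiable at every efficient $M^*$ in which $X$ has overlap.
* (b) Suppose there is a cryptographic hedge and non-interactive key agreement exists. Then for every dyadic $\delta\in(0,1/2)$ there are efficient NCMs $M^*,\widehat M$, with binary $Y$ and overlap $\delta$ in both, such that $\widehat P(V)\equiv_cP^*(V)$ and
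$$P^*(Y=1\mid do(X=1))-\widehat P(Y=1\mid do(X=1))\to\tfrac12-\delta.\qquad ∎$$

The criterion takes a constant number of graph searches, so it can be decided in linear time.

> **Algorithm 1: Deciding computational identifiability.**
> 1. Compute $D$, $\mathrm{An}(X)$, and $T=\{b:X\rightsquigarrow_{\mathrm{An}(X)}b\}$.
> 2. Let $R_1$ be the set reached under $\rightsquigarrow_D$ from the children of $X$ in $D$.
> 3. Let $R_2$ be the set reached under $\rightsquigarrow_D$ from the siblings of $T$ in $D$.
> 4. Return FAIL if a vertex of $R_1\cap R_2$ satisfies (H3), and IDENTIFIABLE otherwise.

Without mediators, the criterion has a symmetric form.

**Corollary 3 (No Mediators).** Suppose $Y$ is the only child of $X$, and delete the edge $X\to Y$ from $G[\mathrm{An}(Y)]$. A cryptographic hedge exists if and only if the remaining graph has semi-directed paths both from $X$ to $Y$ and from $Y$ to $X$. ∎

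Classical adjustment is obstructed by a bidirected path, which serves both directions at once. Against efficient tests, two separate one-way paths are enough.

**Example 2.** Take $X\to M\to Y$, $X\leftrightarrow A\to Y$, and $M\leftrightarrow B\to X$. Then $R_1\cap R_2=\{Y\}$, and there is no cryptographic hedge. Adding $B\to A$ creates one rooted at $A$. In both diagrams, $\{A,B\}$ is a back-door set. ∎

## 5 Conclusions

We determined when indistinguishability from observational data certifies a causal effect. For the do-calculus under overlap, the obstruction is exactly key agreement (Thm. 1). For a binary treatment, the diagrams that admit the obstruction can be recognized in linear time (Thm. 2).

The results have three limits. The positive statements give vanishing error, with no rate. The graphical criterion assumes overlap for one treatment only, and stronger positivity assumptions may rescue more diagrams. Finally, the negative statements show that wrong proxies pass every efficient test; they do not say that gradient descent will find those proxies.

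## A Proofs

We use two elementary facts throughout. Efficient randomized maps preserve $\approx$ and $\equiv_c$. Also, the coins of a test, and any independent side input, can be fixed without reducing its advantage.

### A.1 Conditioning on Efficient Information

A limit construction lets us condition on everything that efficient tests can learn.

**Fact 1 (Loeb [14]).** Let $\omega$ be a nonprincipal ultrafilter on $I$, and let $P_n$ be distributions on finite sets $\Omega_n$. The subsets $\prod_\omega E_n$ of the ultraproduct $\prod_\omega\Omega_n$ form an algebra. The function $\prod_\omega E_n\mapsto\lim_\omega P_n(E_n)$ extends uniquely to a probability measure on the generated $\sigma$-algebra. ∎

For a string-valued variable $W$, let $\mathcal E(W)$ be the $\sigma$-algebra generated by the events $\{f(W)=1\}$, where $f$ is a deterministic efficient test. These *efficient events* form an algebra. They therefore determine a probability measure on $\mathcal E(W)$, and they approximate each of its sets in measure.

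It follows that $P(W)\approx P'(W)$ if and only if the two limit measures agree on $\mathcal E(W)$ for every $\omega$. For the "if" direction, suppose a test has advantage at least $\epsilon$ infinitely often, and choose $\omega$ containing those indices.

The *correlation* of a guess with a bit is twice its probability of being correct, minus one.

**Fact 2 (XOR Lemma [5]).** Let $W$ have polynomial length, let $\kappa$ be a bit, and let $\beta<1$ be constant. Suppose every efficient guess of $\kappa$ from $W$ has correlation at most $\beta$ for large $n$. Then, for $k\le\mathrm{poly}(n)$ and every constant $j$, every efficient guess of $\kappa_1\oplus\dots\oplus\kappa_k$ from independent copies $W_1,\dots,W_k$ has correlation at most $\beta^k+n^{-j}$ for large $n$. ∎

**Lemma 2 (Decorrelation, after [7]).** Suppose there is no $r$-message key agreement. Then, for every $r$-message protocol and every $\omega$, the outputs $\mathsf a,\mathsf b$ are conditionally independent given $\mathcal E(\Pi)$.

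*Proof.* Suppose they are not. We construct a key agreement in three steps.

*Step 1: isolating a correlation.* Let $p$ be the conditional law of $(\mathsf a,\mathsf b)$ given $\mathcal E(\Pi)$. It is a random distribution on $\{0,1\}^2$, and the support of its law contains a non-product distribution $q$. Choose a constant $m$ such that some rule separates $m$ samples of $q$ from $m$ samples of the product of its marginals, with error at most $0.01$. Put $\eta=1/(600m)$.

The event $F=\{\|p-q\|_1<\eta\}$ lies in $\mathcal E(\Pi)$ and has positive probability. Choose an efficient event $E$ with $P(E\triangle F)\le\eta P(F)/2$. Then $P(E)\ge P(F)/2$ and $P(F^c\mid E)\le\eta$, so $\mathbb E[\|p-q\|_1\mid E]\le3\eta$.

For a deterministic efficient test $f$, each $f(\Pi,u,v)$ is $\mathcal E(\Pi)$-measurable. Therefore
$$\Big|\mathbb E[f(\Pi,\mathsf a,\mathsf b)\mid E]-\sum_{u,v}q(u,v)\,\mathbb E[f(\Pi,u,v)\mid E]\Big|\le3\eta. \tag{2}$$

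*Step 2: weak agreement.* By symmetry, suppose Bob holds $\mathsf b$ and sends the last message, possibly empty. The parties run a constant number of copies in parallel, enough that at least $2m$ transcripts lie in $E$ with limit probability at least $0.99$. Number the first $2m$ such copies $1,\dots,2m$.

Bob draws a fair bit $\kappa$ and appends $\mathsf b_{\kappa m+1},\dots,\mathsf b_{\kappa m+m}$ to his last message. Alice pairs these bits with $\mathsf a_1,\dots,\mathsf a_m$ and applies the rule from Step 1 to guess $\kappa$. If too few transcripts lie in $E$, Bob appends zeros.

Compare this with an ideal experiment in which the $2m$ selected output pairs are drawn from $q$, independently of each other and of all transcripts. There, the public view is independent of $\kappa$, and Alice errs with limit probability at most $0.02$.

Given which copies lie in $E$, the copies are independent. Replacing the selected pairs one at a time and using (2) changes the limit acceptance probability of any efficient test by at most $6m\eta=0.01$. So in the real protocol, Alice's limit error is at most $0.03$, and every efficient eavesdropper has limit success at most $0.51$.

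For each $j$, consider the set of $n$ at which Alice errs with probability at most $0.04$ and no circuit of size $n^j$ succeeds with probability above $0.52$. Applying the preceding bound to the best such circuits shows that this set belongs to $\omega$, so it is infinite. Choose $n_j$ from it, with $n_1<n_2<\cdots$. On the index set $\{n_j\}$, Alice has correlation at least $0.92$ with $\kappa$, and every efficient eavesdropper eventually has correlation at most $0.04$.

*Step 3: amplification.* We use the polarization method of [8, 17]. First, XOR the keys of $k=\lceil\log_2n\rceil$ copies. For large $n$, Alice's correlation is at least $0.92^k\ge n^{-1/8}$. By Fact 2, the eavesdropper's is at most $2/n$.

Next, Bob masks one fresh bit with each of $\lceil\sqrt n\rceil$ such keys, and Alice decodes by majority. By Hoeffding's inequality, she errs with probability at most $\exp(-n^{1/4}/2)$. Replacing the masks by fair bits one at a time bounds the eavesdropper's correlation by $O(n^{-1/2})\le1/2$.

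Finally, XOR $n$ independent bits produced in this way. Alice's error remains negligible, and Fact 2 makes the eavesdropper's correlation negligible. For a single bit, this is the secrecy condition of Def. 1. All copies run in parallel and all additions join Bob's last message, so there are at most $r$ messages. □

The next lemma applies decorrelation to a party whose secret is which experiment is being run.

**Lemma 3 (Invariance).** Suppose there is no $r$-message key agreement. In an efficient NCM, let $C_S(i)=C_T(i)=C$ have depth at most $r$. For every $\omega$ and every deterministic efficient test $f(V_{\le i})$, there is one $\mathcal E(V_{<i})$-measurable function $g$ that is a version of $\mathbb E[f\mid\mathcal E(V_{<i})]$ under both $P_S$ and $P_T$.

*Proof.* Consider the following protocol with transcript $V_{<i}$. Alice and Bob each draw an independent copy of all the noise. Bob also draws a fair bit $\mathsf b$. The variables are announced in order.

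* Alice generates the variables in $C$ by their mechanisms.
* Bob generates the others, as in experiment $S$ if $\mathsf b=0$ and as in experiment $T$ if $\mathsf b=1$.

Alice then computes $V_i$ privately and outputs $\mathsf a=f(V_{\le i})$. Bob outputs $\mathsf b$. Each run of variables is one message, so there are at most $r$ messages.

No bidirected edge joins $C$ to the rest of $S\cap V_{\le i}$, so these two sets share no noise. Using separate copies therefore does not change the law: given $\mathsf b=0$, the variables $V_{\le i}$ have law $P_S$. Likewise, given $\mathsf b=1$, they have law $P_T$.

Let $g=\mathbb E[\mathsf a\mid\mathcal E(V_{<i})]$ in this protocol. By Lemma 2, for every $E\in\mathcal E(V_{<i})$ and $u\in\{0,1\}$,
$$\mathbb E[\mathsf a\,1_E\,1_{\mathsf b=u}]=\mathbb E[g\,1_E\,1_{\mathsf b=u}].$$
The two values of $u$ give the claim for $P_S$ and $P_T$. □

### A.2 Proof of Lemma 1

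**Fact 3 (Completeness of Identification [9, 18, 20]).** An effect is identifiable from $G$, equivalently by the do-calculus, if and only if each C-component of $G[D]$ can be obtained from $V$ as follows: repeatedly replace the current set $S$ by a subset closed under parents in $G[S]$, or by a C-component of $G[S]$. ∎

(a) Call $S$ *balanced* if $P^*_S$ is within constant factors of $\prod_i\rho_i$. By assumption, $V$ is balanced. In (D1), $P_T$ arises from $P_S$ by redrawing $S\setminus T$ from the reference laws. This preserves balance.

Now suppose $C_S(i)=C_T(i)=C$. Let $Q(v)$ be the probability that $C$ takes its values in $v$ when all other variables are set to theirs. Both $P^*_S(v_{\le i})$ and $P^*_T(v_{\le i})$ equal $Q$ times a factor not involving $v_i$. Hence, wherever both are defined,
$$P^*_S(v_i\mid v_{<i})=P^*_T(v_i\mid v_{<i}).$$
If $S$ is balanced, this conditional is within constant factors of $\rho_i(v_i)$.

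Suppose every $V_i\in T$ has such a balanced $S$. Induction on $i$ then shows that $T$ is balanced, and the inequality in (D2) follows. Depths are always at most $d$.

The component condition holds when $T$ is a C-component of $G[S]$. By Fact 3, every C-component of $G[D]$ is thus balanced and $d$-derivable. Finally, apply (D2) to $T=D$, taking for each $V_i$ the C-component of $G[D]$ that contains it.

(b), (c) Take $S=V$ and $T=V\setminus X$. Overlap gives $P^*_T(v)\le(2\delta)^{-|X|}P^*(v)$, and this inequality passes to marginals. In both cases $C_S(i)=C_T(i)$ for all $V_i\in T$.

In (b), the components are singletons and have depth at most one. In (c), the largest depth occurs at $Y$. It equals $r$, because $Z_r$ and $X$ lie in the same run. So (D2) yields $T$, and (D1) yields $D$. □

### A.3 Proofs of Theorem 1 and Corollaries 1 and 2

*(1) implies (2).* Let $\widehat P(V)\approx P^*(V)$. We show by induction on the derivation that $\widehat P_T\approx P^*_T$ for every $r$-derivable $T$. In (D1), both laws are obtained by the same efficient redrawing, so the claim is preserved.

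For (D2), fix $\omega$. We show by induction on $i$ that $P^*_T$ and $\widehat P_T$ agree on $\mathcal E(V_{\le i})$. If $V_i\notin T$, both laws append an independent draw from $\rho_i$, which preserves agreement.

If $V_i\in T$, take $S$ from (D2) and a deterministic efficient test $f(V_{\le i})$. Apply Lemma 3 to $M^*$ and to $\widehat M$, obtaining $g^*$ and $\widehat g$.

By the outer induction, $P^*_S$ and $\widehat P_S$ agree on $\mathcal E(V_{\le i})$. Thus $g^*$ and $\widehat g$ are versions of the same conditional expectation, and they are equal $P^*_S$-almost surely. The inequality in (D2) passes to the limit measures on $\mathcal E(V_{<i})$, so they are also equal $P^*_T$-almost surely. Consequently,
$$\int f\,dP^*_T=\int g^*\,dP^*_T=\int\widehat g\,dP^*_T=\int\widehat g\,d\widehat P_T=\int f\,d\widehat P_T,$$
where the third equality uses agreement on $\mathcal E(V_{<i})$. This completes both inductions.

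In particular, $\widehat P_D\approx P^*_D$. The event $X=x$ has probability $2^{-|X|}$ under both laws. Conditioning on it gives $\widehat P(Y\mid do(x))\approx P^*(Y\mid do(x))$.

*(2) implies (3).* This is Lemma 1(c).

*(3) implies (1).* Suppose an $r$-message key agreement exists, and pad it to exactly $r$ alternating messages. Let $Z_i$ be message $i$, and use the noise of the two cliques of $G_r$ as the parties' coins. The mechanisms of $X$ and $Y$ each have one party's entire view, so they can compute the two keys. The models in Eq. (1) now give the stated counterexample, with error $(1-2\delta)^2$. □

Corollary 1 follows from Lemma 1(a), Theorem 1, and Example 1. Corollary 2 follows from Lemma 1(b) and Theorem 1, since one-message key agreement is impossible. □

### A.4 Proof of Theorem 2(a)

An *efficient kernel* $k$ is an efficient randomized map. We write $\pi\otimes k$ for the law of $(W,k(W))$ with $W\sim\pi$, and $kf(w)=\mathbb E f(w,k(w))$.

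Call a uniformly bounded function *estimable* if an efficient circuit approximates it with expected error $o(1)$, uniformly over inputs. By repeated sampling, $kf$ is estimable for every efficient test $f$. Sums, products, and absolute values of estimable functions are estimable. So are reciprocals of those bounded away from zero. If $P\approx P'$, the means of an estimable function under $P$ and $P'$ differ by $o(1)$.

**Lemma 4 (Kernel Transfer).** Let $k,\widehat k$ be efficient kernels with $\pi\otimes k\approx\widehat\pi\otimes\widehat k$.

* (a) $\mathbb E_\pi|kf-\widehat kf|\to0$ for every efficient test $f$.
* (b) If $\sigma\approx\widehat\sigma$ and $\sigma\le\Lambda\pi$ for a constant $\Lambda$, then $\sigma\otimes k\approx\widehat\sigma\otimes\widehat k$.

*Proof.* Put $h=kf-\widehat kf$. The estimable function $(f-\widehat kf)h$ has mean $\mathbb E_\pi h^2$ under $\pi\otimes k$ and mean zero under $\widehat\pi\otimes\widehat k$. This proves (a). For (b), part (a) and domination give
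$$\mathbb E_\sigma kf=\mathbb E_\sigma\widehat kf+o(1)=\mathbb E_{\widehat\sigma}\widehat kf+o(1).\qquad □$$

Write $P_x$ for the law under $do(x)$, and $L_x$ for the values of a set $L$ under that intervention. Call the classes of mutual reachability under $\rightsquigarrow_D$ *blocks*. Distinct blocks share no noise.

Call $L\subseteq D$ *closed* if $u\rightsquigarrow_D v\in L$ implies $u\in L$. A closed set is a union of blocks, and its parents lie in $L\cup\{X\}$. Assuming $\widehat P(V)\approx P^*(V)$, we prove by induction on $|L|$ that
$$\widehat P_x(L)\approx P^*_x(L)\quad\text{for every closed }L.$$
Taking $L=D$ proves the theorem.

The empty set is trivial. Otherwise, choose a block $B\subseteq L$ that reaches no other block of $L$. Then $W=L\setminus B$ is closed. Let $A\subseteq L$ be the closed set of vertices that reach $B$. Let $k,\widehat k$ be the kernels that run the mechanisms of $B$ on fresh noise with $X=x$, in $M^*$ and $\widehat M$ respectively.

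*Case 1: $A\ne L$.* Put $W_0=A\setminus B$, with interventional laws $\pi,\widehat\pi$. Given $W_0$, the sets $B$ and $W\setminus W_0$ are generated independently. Let $l,\widehat l$ be the efficient kernels for the latter set.

Induction for $A$ gives $\pi\otimes k\approx\widehat\pi\otimes\widehat k$. Induction for $W$ gives $\widehat\pi\otimes l\approx\pi\otimes l\approx\widehat\pi\otimes\widehat l$. Applying $l$ to the first relation and $\widehat k$ to the second yields
$$\pi\otimes k\otimes l\approx\widehat\pi\otimes\widehat k\otimes l\approx\widehat\pi\otimes\widehat k\otimes\widehat l,$$
as required. In the remaining cases, $A=L$.

*Case 2: $L$ contains no child of $X$.* Then $L$ is closed under parents in $G$, so $P_x(L)=P(L)$ in both models.

*Case 3: no vertex of $B$ satisfies (H3).* The set $W\cup\mathrm{An}(X)$ is closed under parents, is disjoint from $B$, and shares no noise with $B$. Hence
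$$P^*(L\mid X=x)=P^*(W\mid X=x)\otimes k,$$
and likewise for $\widehat M$. These two conditional laws are indistinguishable, since $P^*(X=x)\ge\delta$.

Overlap also gives $P^*_x(w)\le\delta^{-1}P^*(w,x)\le\delta^{-1}P^*(w\mid x)$. Lemma 4(b) and induction for $W$ finish this case.

*Case 4: $L$ contains a child of $X$, and some $c\in B$ satisfies (H3).* Since $A=L$, the vertex $c$ satisfies (H1). It must therefore fail (H2). So no vertex of $T=\{b:X\rightsquigarrow_{\mathrm{An}(X)}b\}$ has a sibling in $L$.

We claim that $T\cap L=\emptyset$. Otherwise, consider the first edge entering $L$ on a semi-directed path from $X$ inside $\mathrm{An}(X)$. It is not bidirected. Its tail is not $X$, because $X$ has no child in $\mathrm{An}(X)$. Its tail is thus a parent of $L$ other than $X$, so it already lies in $L$, a contradiction.

Put $W'=\mathrm{An}(X)\setminus T$. By the definition of $T$, the set $W'$ is closed under parents and has no sibling in $T$. Therefore $(W',L_x)$ is independent of the noise of $T$. The treatment is a function of that noise and $W'$. In either model, then,
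$$P(X=x\mid W',L_x)=e(W'),$$
where $e$ is estimable by running the mechanisms of $T$.

Overlap gives $e^*\ge\delta$ everywhere. Lemma 4(a), applied to the kernel from $W'$ to $X$, gives $\mathbb E^*|e^*-\widehat e|\to0$. Since this function is estimable, also $\widehat{\mathbb E}|e^*-\widehat e|\to0$. For every efficient test $f$,
$$\begin{aligned}\mathbb E^*f(L_x)&=\mathbb E^*\Big[\frac{1_{X=x}f(L)}{e^*(W')}\Big]=\widehat{\mathbb E}\Big[\frac{1_{X=x}f(L)}{e^*(W')}\Big]+o(1)\\&=\widehat{\mathbb E}\Big[f(L_x)\frac{\widehat e(W')}{e^*(W')}\Big]+o(1)=\widehat{\mathbb E}f(L_x)+o(1).\qquad □\end{aligned}$$

### A.5 Proof of Theorem 2(b)

Non-interactive key agreement implies public-key encryption and one-way functions. We also use garbled circuits. The idea of locking their labels under separate keys comes from [16].

**Fact 4 (Garbling [13, 21]).** If one-way functions exist, a polynomial-size circuit $\Phi$ can be efficiently encoded as a garbled circuit together with labels $\lambda_{j,0},\lambda_{j,1}$ for each input position $j$. For any input $\alpha$ fixed in advance, $\Phi(\alpha)$ is efficiently computable from the garbled circuit and the labels $\lambda_{j,\alpha_j}$. Up to $\equiv_c$, these objects can be efficiently simulated from $\Phi(\alpha)$, the input length, and a size bound. (A universal circuit hides the wiring.) ∎

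**Publishing.** Variables outside $\mathrm{An}(Y)$ are constant. Every other variable, apart from $X$ and $Y$, outputs the values of its parents together with some strings that it *publishes*. Since $G$ is fixed, all lengths are polynomial.

Thus $X$ can read everything published in $\mathrm{An}(X)$, and $Y$ can read everything published in $D$. Strings published by $X$ or $Y$ stay inside their own mechanisms. In the analysis we give the test these strings too.

**Chains.** Along a semi-directed path $v_0,\dots,v_\ell$, take fresh noise blocks $s_0,\dots,s_\ell$, with $s_i$ readable by $v_i$. Their lengths are chosen backward from the desired length of $s_\ell$.

* If $v_i\leftrightarrow v_{i+1}$, the block $s_{i+1}$ is shared by both vertices, and $v_i$ publishes $s_i\oplus s_{i+1}$.
* If $v_i\to v_{i+1}$, then $v_i$ publishes a public key generated with coins $s_i$, and $v_{i+1}$ publishes an encryption of $s_{i+1}$ under that key.

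Call these publications a *chain*, with *opening* $s_0$ and *content* $s_\ell$. The content is efficiently recoverable from the chain and its opening, except with negligible probability.

Without the opening, the chain is $\equiv_c$ to one independent of the content, even jointly with the content. To see this, replace the steps in order by uniform strings or encryptions of zeros. Once step $i-1$ has been replaced, $s_i$ occurs only in step $i$. The one-time pad or the security of encryption therefore justifies replacing step $i$.

**The proxy.** Take $m,b,a,c$ from Def. 6, and construct $\widehat M$ as follows.

1. Lay a chain along $X\rightsquigarrow_{\mathrm{An}(X)}b\leftrightarrow a$, with content $t_A$. All its publishers lie in $\mathrm{An}(X)$ and $X$ holds the opening, so $X$ can recover $t_A$. The vertex $a$ publishes Alice's key-agreement message $\alpha$, computed with coins $t_A$.
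2. Let $t_B$ be a fresh noise block readable by $c$, and let $\beta$ be Bob's message with these coins. By (H3), $\beta$ can be published in $\mathrm{An}(X)$, either by $c$ or by a sibling sharing $t_B$. The treatment is $X=K\oplus N$, where $K=K_A(t_A,\beta)$ and $N$ is a private Bernoulli$(\delta)$ bit.
3. Lay a chain along $m\rightsquigarrow_D c$ whose content is one bit $p$. The child $m$ publishes the opening if its input $X$ equals $1$, and a null symbol otherwise.
4. The vertex $c$ garbles the circuit $\Phi(\cdot)=K_B(t_B,\cdot)\oplus p$ and publishes the result. For each label $\lambda_{j,u}$, lay a separate chain along $a\rightsquigarrow_D c$, and let $c$ publish the XOR of the label and that chain's content. The vertex $a$ publishes the openings of exactly the chains $(j,\alpha_j)$.
5. The mechanism of $Y$ recovers the opened labels and evaluates $o=\Phi(\alpha)$. If the chain of step 3 is open, it outputs $o\oplus p$. Otherwise it outputs $0$.

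No chain takes a directed step out of $X$ or $Y$, since $X$ has no child in $\mathrm{An}(X)$ and $Y$ has none in $D$. Every mechanism therefore uses only inputs that $G$ permits.

**The true model.** The model $M^*$ differs in two ways. The treatment is a private fair coin. Also, $\Phi$ is a circuit of the same size that outputs the constant $J\oplus p$, where $J$ is a Bernoulli$(1-\delta)$ bit private to $c$.

Both models have overlap $\delta$. Under $do(X=1)$, up to negligible error, $Y=J$ in $M^*$ and $Y=K$ in $\widehat M$. The key has negligible bias, so the probabilities of $Y=1$ tend to $1-\delta$ and $1/2$.

**Indistinguishability.** We ignore the negligible events that decryption or agreement fails. The observed variables are an efficient function of $X$ and the publications. In each model, make three replacements.

First, the unopened label chains hide their contents, so the corresponding masked labels can be replaced by uniform strings. Which chains stay unopened depends only on $\alpha$, which is independent of their noise. Second, by Fact 4, the garbled circuit and its opened labels can be simulated from $o$. Third, the chain of step 1 is never opened publicly, so it can be made independent of $t_A$.

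After these replacements, the test's view is the same efficient randomized function, in both models, of
$$\big(\alpha,\ \beta,\ X,\ o,\ \text{the chain of step 3},\ \text{its opening if }X=1\big).$$
Here $o=J\oplus p$ in $M^*$ and $o=K\oplus p$ in $\widehat M$. By the security of the key agreement, we may now replace $K$ by a fair bit independent of $(\alpha,\beta)$.

Then $X$ is a fair bit in both models. Given $X=1$, both $K$ and $J$ are Bernoulli$(1-\delta)$ and independent of the messages and the chain, so the two tuples have the same law. Given $X=0$, the opening is withheld. We can then replace $p$ by a fair bit independent of the chain, which makes $o$ uniform in both models. Hence $\widehat P(V)\equiv_cP^*(V)$. □

### A.6 Proof of Corollary 3

Suppose there is a cryptographic hedge. Condition (H2) gives a semi-directed path from $X$ to $a\in D$, and $a$ has a directed path to $Y$ inside $D$. Conditions (H1) and (H3) give a semi-directed path from $Y$ to $X$. Neither route uses the edge $X\to Y$.

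Conversely, suppose both paths exist, and note that $\mathrm{An}(Y)\setminus D\subseteq\mathrm{An}(X)$. On the path from $Y$ to $X$, let $c$ be the last vertex before the path first leaves $D$. Then $c$ satisfies (H1) and (H3).

On the path from $X$ to $Y$, let $a$ be the first vertex in $D$. Its predecessors lie in $\mathrm{An}(X)$. The edge entering $a$ is bidirected, because the only directed edge entering $D$ from outside is $X\to Y$. Since $a\rightsquigarrow_D Y\rightsquigarrow_D c$, condition (H2) holds as well. □
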